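# Sleeping Experts and Feedback Graphs with Order-Preserving Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $K$ sleeping experts and a known directed feedback graph with self-loops, when the awake set may change the experts' expected losses but not their unknown order. Existing methods give regret $\widetilde O(\sqrt{\alpha KT})$, where $\alpha$ is the independence number. We give an exponential-time algorithm with regret $\widetilde O(\sqrt{\kappa KT})$, where $\kappa\le\alpha$ is a new parameter defined by packings of independent sets. It can be smaller than $\alpha$ by a factor of order $K^{1/3}$. For adaptively chosen awake sets and $T\ge K^3$, we prove a lower bound that matches up to logarithmic factors whenever the experts observed by more than 99% of all experts induce a subgraph of bounded independence number. This includes every disjoint union of cliques. In that setting, one clique together with $s$ isolated experts has minimax regret $\widetilde\Theta(\sqrt{KT}+s^{3/4}K^{1/4}\sqrt T)$.

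## 1. Introduction

In many sequential decision problems, only some options can be used in a given round, and using one says something about the others. A shop can recommend only what is in stock, and the response to one product is informative about similar products. The first feature is modeled by sleeping experts (Kleinberg et al., 2008), and the second by feedback graphs (Mannor & Shamir, 2011).

Cortes et al. (2019) combined the two models and treated two cases. If losses are independent of the awake set, their algorithm AUER-N pools all observations of each expert. If losses depend on the awake set, pooling is biased, and their algorithm UCB-SLG learns each awake set separately. Its guarantee is a sum over awake sets, of which there may be exponentially many.

A natural case lies between these two. A busy day may change who is available and make the task harder for everyone, by unequal amounts, without reversing any comparison between experts. *What is a feedback graph worth when the awake set changes the losses but not their order?*

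The best general guarantee that we know to follow from earlier work is $\widetilde O(\sqrt{\alpha KT})$. It comes from running exponential weights over rankings (Auer et al., 2002; Kleinberg et al., 2008) with the loss estimates of Kocák et al. (2014). Gaillard et al. (2022) efficiently control the regret of each pair of sleeping arms, but summing their bound over pairs gives a higher power of $K$. A fixed order is assumed by Saha & Gaillard (2021) for sleeping dueling bandits, and it holds in the adversarial scaling model of Lykouris et al. (2020). Neither work involves a feedback graph. Chen et al. (2024) determine the minimax regret for unions of cliques when no expert sleeps.

Our answer involves a different graph parameter. Let $m_a$ be the largest number of pairwise disjoint independent sets of size $a$, and define

$$
\kappa=\max_{1\le a\le\alpha}\ \min\Big\{a,\ \frac{m_a\,a^{3/2}}{\sqrt K}\Big\}. \tag{1}
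$$

The resulting rates, up to logarithmic factors, are as follows.

| Assumption on the expected losses | Minimax regret |
|---|---|
| They do not depend on the awake set | $\sqrt{KT}$ (known) |
| One ranking orders them in every awake set | $\sqrt{\kappa KT}$ (Theorems 1 and 2) |
| One ranking picks a best expert in every awake set | $\sqrt{\alpha KT}$ (Theorem 3) |

The middle row is our main result. The last row shows that the improvement needs more than the existence of an optimal ranking.

The upper bounds hold for every graph with self-loops and every availability rule, including i.i.d. awake sets. The lower bounds in the last two rows need $T\ge K^3$ and awake sets that react to the learner's past choices. They also exclude graphs with a large independent set of experts that almost everyone observes. We show that some such exclusion is necessary for the middle row.

Section 2 describes the model. Section 3 gives the algorithm and the matching lower bound, Section 4 treats the weaker assumption, and Section 5 works out examples. Proofs are in the appendices.

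## 2. Preliminaries

There are $K\ge2$ experts. The learner knows the horizon $T$ and a directed graph $G$ on $[K]$ that contains all self-loops. We write $i\to j$, and say that $i$ *observes* $j$, if $(i,j)$ is an edge. A set is *independent* if no member observes another member. We write $\alpha(S)$ for the largest size of an independent subset of $S$, and $\alpha=\alpha([K])$.

An *environment* consists of two objects, both unknown to the learner:

- for each nonempty $A\subseteq[K]$, a distribution $\mathcal D_A$ on $[0,1]^A$ with means $\nu_{A,i}$;
- an availability rule that chooses each awake set, possibly at random, as a function of the preceding rounds.

In round $t$, the learner sees the awake set $A_t$ and selects $I_t\in A_t$. A fresh loss vector $L_t\sim\mathcal D_{A_t}$ is drawn, and the learner sees $L_t(j)$ for each $j\in A_t$ with $I_t\to j$. Write $\nu_t(i)=\nu_{A_t,i}$. Following Cortes et al. (2019), we compare the learner with the best expert of each awake set:

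$$
R_T=\mathbb E\sum_{t=1}^T\Big(\nu_t(I_t)-\min_{i\in A_t}\nu_t(i)\Big).
$$

A *ranking* $\sigma$ is a total order $\prec$ on the experts, and $\sigma(A)$ denotes the first element of $A$. An environment is

- **order-preserving** if some ranking satisfies $\nu_{A,i}\le\nu_{A,j}$ for all $A$ and all $i\prec j$ in $A$;
- **top-consistent** if some ranking satisfies $\nu_{A,\sigma(A)}=\min_{i\in A}\nu_{A,i}$ for all $A$.

The first property implies the second. Under either, $R_T$ is also the classical sleeping regret against the best fixed ranking. We denote the minimax regrets over the two classes by $R_T^{\rm ord}(G)$ and $R_T^{\rm top}(G)$.

Throughout, $\Lambda=2\ln(KT)$, and $c$ denotes a positive universal constant that may change between occurrences. Tildes hide factors polylogarithmic in $K$ and $T$.

## 3. Order-Preserving Losses

### 3.1. The EXP-DUEL algorithm

The algorithm is built from copies of a standard procedure, EXP-RANK$(S,a,q)$. This procedure keeps a distribution over the rankings of $S$, initially uniform. In a round, it receives a *menu* $B\subseteq S\cap A_t$ with $\alpha(B)\le a$, and does nothing if $B$ is empty. Otherwise it draws a ranking $\pi$ and *proposes* $v=\pi(B)$.

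Let $p(i)$ be the probability of proposing $i$, and let $o(i)=\sum_{j\in B:\,j\to i}p(j)$. An independent indicator $\xi$ with mean $q$ determines whether the procedure is *updated*. If so, it receives the losses of the members of $B$ that $v$ observes. It multiplies the weight of each ranking $\pi$ by $\exp(-\eta\widehat L_t(\pi(B)))$, where

$$
\widehat L_t(i)=\frac{\xi\,L_t(i)\,\mathbb I\{v\to i\}}{q\,(o(i)+1/T)},\qquad \eta=\sqrt{\frac{q|S|}{aT}}.
$$

Partition the experts into sets $P_1,P_2,\dots$ by repeatedly removing a maximum independent set. Let $S_\ell$ be the union of the $P_j$ with $2^\ell\le|P_j|<2^{\ell+1}$. Define

$$
\mathcal L=\{\ell:2^\ell>\kappa,\ S_\ell\ne\emptyset\},\qquad W=[K]\setminus\bigcup_{\ell\in\mathcal L}S_\ell,\qquad \delta_\ell=\frac18\sqrt{\frac{2^\ell}{K}}\quad(\ell\in\mathcal L).
$$

Taking $a=1$ in (1) shows that $\kappa\ge1$. Hence every $\ell\in\mathcal L$ satisfies $1\le\ell\le\log_2K$. Summing a geometric series gives $\delta_0:=1-\sum_{\ell\in\mathcal L}\delta_\ell\ge1/2$.

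Each level $\ell\in\mathcal L$ runs EXP-RANK$(S_\ell,2^{\ell+1},\delta_\ell/2)$. A *master* runs EXP-RANK$([K],2\kappa+\log_2K,\delta_0)$. Each ordered pair $i\ne j$ has a score $Z_{ij}$ and a count $n_{ij}$, initially zero. A pair $(i,j)$ is *marked* once the evidence says that $i$ is worse than $j$.

> **EXP-DUEL, round $t$.**
>
> 1. Form $A'_t$ by deleting from $A_t$ each $i$ such that $(i,j)$ is marked for some $j\in A_t$. If nothing remains, set $A'_t=A_t$.
> 2. Give each level $\ell$ the menu $A'_t\cap S_\ell$. Call its proposal, if any, the *nominee* $v_{t,\ell}$.
> 3. Give the master the menu $B_t$ consisting of $A'_t\cap W$ and the nominees. Let $J_t$ be its proposal.
> 4. Independently draw $M_t\in\{0\}\cup\mathcal L$ with $\mathbb P(M_t=\ell)=\delta_\ell$, and a uniform sign $s_t$.
> 5. If $M_t=\ell\in\mathcal L$, $s_t=1$ and level $\ell$ has a nominee, select that nominee and update level $\ell$. Otherwise select $J_t$. Update the master if $M_t=0$.
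> 6. If $M_t=\ell\in\mathcal L$ and level $\ell$ has a nominee $i$ different from $j=J_t$, the round is a *duel* of $(i,j)$. Add $s_tL_t(I_t)$ to $Z_{ij}$ and $1$ to $n_{ij}$. Mark $(i,j)$ if $Z_{ij}>\sqrt{2\Lambda n_{ij}}$.

**Theorem 1.** *For every graph $G$ with self-loops, every $T$ and every order-preserving environment,*

$$
R_T(\text{EXP-DUEL})\le 50\,\log_2(K)\,\ln(KT)\,\sqrt{\kappa KT}.
$$

The exponent in (1) has a short explanation. A master can starve its base learners of feedback, a familiar difficulty when combining bandit algorithms (Agarwal et al., 2017). Consider a level with $n$ experts and independence number $a$, and force its nominee to be played at rate $\delta$. The level then learns at cost about $\sqrt{naT/\delta}$.

Forced exploration would ordinarily cost $\delta T$. Under order preservation, however, a lost duel settles that pair for every future awake set. There are at most $nK$ relevant pairs, so the cost is only about $\sqrt{nK\delta T}$. Balancing the two costs gives $\delta\approx\sqrt{a/K}$ and regret about $(n\sqrt{aK}\,T)^{1/2}$. With $n\approx am_a$, this corresponds to the second term in (1).

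### 3.2. Lower bound

For $\theta\in(0,1/2]$, call an expert a *$\theta$-hub* if more than $(1-\theta)K$ experts observe it. Let $h_\theta$ be the independence number of the set of $\theta$-hubs, with $h_\theta=0$ if there are none.

**Theorem 2.** *Let $T\ge K^3$, and allow adaptive availability rules as in Section 2. Every graph $G$ with self-loops satisfies $R_T^{\rm ord}(G)\ge c\sqrt{KT}$. If moreover $h_\theta\le\kappa/2$ for some $\theta\in(0,1/2]$, then*

$$
R_T^{\rm ord}(G)\ge c\,\theta^5\sqrt{\kappa KT}.
$$

Thus $R_T^{\rm ord}(G)=\widetilde\Theta(\sqrt{\kappa KT})$ for $T\ge K^3$ whenever $\theta$ is fixed and $h_\theta$ is bounded. Indeed, if $\kappa<2h_\theta$, the first bound already suffices.

This covers every graph with in-degrees at most $0.99K$. It also covers graphs in which no expert observes more than $r=O(1)$ members of any independent set, such as unit disk graphs and unions of cliques. For those graphs, counting the edges into an independent set of hubs gives $h_{1/2}<2r$.

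The availability rule in the proof reacts to the learner only through a quota: an expert is temporarily put to sleep after being selected a prescribed number of times.

## 4. Top-Consistent Losses

The improvement from $\alpha$ to $\kappa$ disappears if the ranking is only required to identify the best awake expert.

**Theorem 3.** *Every graph $G$ with self-loops satisfies $R_T^{\rm top}(G)\le2\Lambda\sqrt{\alpha KT}$. With adaptive availability rules, if $T\ge K^3$ and $h_\theta\le\alpha/2$ for some $\theta\in(0,1/2]$, then*

$$
R_T^{\rm top}(G)\ge c\,\theta^5\sqrt{\alpha KT}.
$$

## 5. Examples

Cortes et al. (2019) state their bounds for dependent losses in terms of clique covers. When the graph is itself a union of cliques, our rate is explicit.

**Corollary 1.** *Let $G$ be a disjoint union of cliques of sizes $K_1\ge\dots\ge K_\alpha$. With adaptive availability rules and $T\ge K^3$, we have $R_T^{\rm top}(G)=\widetilde\Theta(\sqrt{\alpha KT})$ and $R_T^{\rm ord}(G)=\widetilde\Theta(\sqrt{\kappa'KT})$, where*

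$$
\kappa'=\max_{1\le a\le\alpha}\min\Big\{a,\ \sqrt{a/K}\sum_{i\ge a}K_i\Big\}.
$$

*In particular, for one clique together with $s$ isolated experts,*

$$
R_T^{\rm ord}(G)=\widetilde\Theta\big(\sqrt{KT}+s^{3/4}K^{1/4}\sqrt T\big).
$$

Under order preservation, up to $K^{1/3}$ experts can therefore be cut off from all side observations without affecting the full-information rate, up to logarithms. At that threshold, top-consistent environments are harder by a factor $\widetilde\Theta(K^{1/6})$.

The next example shows that Theorem 2 needs a condition on the graph.

**Proposition 1.** *Let $|S|=\lfloor\sqrt K\rfloor$, and let $G$ contain every edge except those between distinct members of $S$. Then $\kappa\ge cK^{1/4}$, but $R_T^{\rm ord}(G)\le4\Lambda\sqrt{KT}$.*

## 6. Conclusion

When the awake set preserves the order of the expected losses, regret is controlled by how many large independent sets fit in the feedback graph. The resulting bound is tight up to logarithms for adaptive availability and $T\ge K^3$, provided the graph has no large independent set of hubs. We have not determined the rate for the remaining graphs, or for i.i.d. awake sets, where it may be smaller. Whether Theorem 1 can be attained in polynomial time is also open.

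## A. EXP-DUEL

This appendix establishes Theorem 1. The first lemma is the implicit-exploration analysis of Kocák et al. (2014), applied to rankings with subsampled updates. It does not use order preservation.

**Lemma 1.** *Let EXP-RANK$(S,a,q)$ receive menus $B_t$ and make proposals $v_t$. Suppose that, given everything determined before the proposal, the proposal, the update indicator and $L_t$ are independent. Then, for every ranking $\sigma$,*

$$
\mathbb E\sum_{t:\,B_t\ne\emptyset}\big(\nu_t(v_t)-\nu_t(\sigma(B_t))\big)\le2\Lambda\sqrt{a|S|T/q}.
$$

**Proof.** We first bound $Q_t=\sum_{i\in B_t}p_t(i)/(o_t(i)+1/T)$. For $U\subseteq B_t$, consider the sum of $p_t(i)p_t(j)$ over ordered pairs in $U$ that are equal or joined by an edge in some direction. By the theorem of Motzkin & Straus (1965), this sum is at least $p_t(U)^2/a$. Hence

$$
\sum_{i\in U}p_t(i)o_t(i)\ge \frac{p_t(U)^2}{2a}.
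$$

Applied to $U_x=\{i:o_t(i)\le1/x\}$, this gives $p_t(U_x)\le2a/x$. Therefore

$$
Q_t\le\int_0^Tp_t(U_x)\,dx\le\min\{T,\,1+2a\ln T\}\le\min\{T,\,a\Lambda\}.
$$

The exponential weights inequality for nonnegative losses gives

$$
\sum_t\Big(\sum_ip_t(i)\widehat L_t(i)-\widehat L_t(\sigma(B_t))\Big)\le\frac{\ln|S|!}{\eta}+\frac\eta2\sum_t\sum_ip_t(i)\widehat L_t(i)^2.
$$

Let $\mathbb E_t$ denote expectation given everything before the proposal. The definition of the estimates yields

$$
\mathbb E_t\widehat L_t(i)\le\nu_t(i),\qquad
\mathbb E_t\sum_ip_t(i)\widehat L_t(i)\ge\mathbb E_t\nu_t(v_t)-\frac{Q_t}T,\qquad
\mathbb E_t\sum_ip_t(i)\widehat L_t(i)^2\le\frac{Q_t}q.
$$

Since $\ln|S|!\le|S|\Lambda/2$, the quantity in the lemma is at most

$$
\frac{|S|\Lambda}{2\eta}+\frac{\eta Ta\Lambda}{2q}+\min\{T,a\Lambda\}\le\Lambda\sqrt{a|S|T/q}+\sqrt{a\Lambda T}.
$$

The claim follows because $\Lambda\ge1$. ∎

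**Proof. [Theorem 1]** By the greedy construction, $\alpha(\bigcup_{j'\ge j}P_{j'})=|P_j|$. Thus $\alpha(S_\ell)<2^{\ell+1}$ and $\alpha(W)<2\kappa$. There are at most $\log_2K$ nominees, so all menus are admissible and Lemma 1 applies to every copy of EXP-RANK.

Fix $\ell\in\mathcal L$ and put $a=2^\ell$. Since $a>\kappa$, definition (1) forces $m_aa^{3/2}\le\kappa\sqrt K$. The set $S_\ell$ is a union of at most $m_a$ sets of size less than $2a$. Hence

$$
|S_\ell|\,2^{\ell/2}\le2\kappa\sqrt K. \tag{2}
$$

Let $\sigma$ be a ranking that witnesses order preservation. Split the regret of round $t$ as

$$
\underbrace{\nu_t(I_t)-\nu_t(J_t)}_{r^1_t}
+\underbrace{\nu_t(J_t)-\nu_t(\sigma(B_t))}_{r^2_t}
+\underbrace{\nu_t(\sigma(B_t))-\nu_t(\sigma(A'_t))}_{r^3_t}
+\underbrace{\nu_t(\sigma(A'_t))-\nu_t(\sigma(A_t))}_{r^4_t}.
$$

*Deletions.* In a duel of $(i,j)$, the increment of $Z_{ij}$ lies in $[-1,1]$. Given everything before $s_t$ is drawn, its mean is $(\nu_t(i)-\nu_t(j))/2$. If $i\prec j$, this mean is nonpositive in every awake set, so the score indexed by the number of duels is a supermartingale.

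By Azuma's inequality, such a pair is marked at its $n$-th duel with probability at most $e^{-\Lambda}=(KT)^{-2}$. Let $\mathcal E$ be the event that no pair with $i\prec j$ is ever marked. A union bound gives $\mathbb P(\mathcal E^c)\le1/T$. On $\mathcal E$, the expert $\sigma(A_t)$ is never deleted. Thus $\mathbb E\sum_tr^4_t\le1$.

*Duels.* Outside duels, $r^1_t=0$. In a duel, $r^1_t$ has the same conditional mean as the score increment. In terms of the final scores,

$$
\mathbb E\sum_tr^1_t=\mathbb E\sum_{i\ne j}Z_{ij}.
$$

On $\mathcal E$, a marked pair $(i,j)$ never duels again, because $i$ is deleted whenever $j$ is awake. So every pair with $n_{ij}\ge1$ was unmarked before its last duel, and

$$
Z_{ij}\le\sqrt{2\Lambda n_{ij}}+1\le2\sqrt{2\Lambda n_{ij}}.
$$

On $\mathcal E^c$, the scores sum to at most $T$. Level $\ell$ involves at most $|S_\ell|K$ pairs, and at most $\delta_\ell T$ duels in expectation. The Cauchy–Schwarz and Jensen inequalities, followed by (2), give

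$$
\mathbb E\sum_tr^1_t\le1+\sum_{\ell\in\mathcal L}2\sqrt{2\Lambda|S_\ell|K\delta_\ell T}\le1+|\mathcal L|\sqrt{2\Lambda\kappa KT}.
$$

*Master.* Lemma 1 and $\delta_0\ge1/2$ give

$$
\mathbb E\sum_tr^2_t\le2\Lambda\sqrt{2(2\kappa+\log_2K)KT}\le5\Lambda\log_2(K)\sqrt{\kappa KT}.
$$

*Nominees.* Put $g_{t,\ell}=\nu_t(v_{t,\ell})-\nu_t(\sigma(A'_t\cap S_\ell))$, with $g_{t,\ell}=0$ if the menu is empty. Order preservation gives $g_{t,\ell}\ge0$.

If $\sigma(A'_t)\in W$, then $\sigma(B_t)=\sigma(A'_t)$ and $r^3_t=0$. Otherwise $\sigma(A'_t)=\sigma(A'_t\cap S_\ell)$ for some $\ell\in\mathcal L$. Since $v_{t,\ell}\in B_t$, order preservation gives $\nu_t(\sigma(B_t))\le\nu_t(v_{t,\ell})$, so $r^3_t\le g_{t,\ell}$. In both cases $r^3_t\le\sum_\ell g_{t,\ell}$. By Lemma 1 and (2),

$$
\mathbb E\sum_tr^3_t\le\sum_{\ell\in\mathcal L}2\Lambda\sqrt{32\,|S_\ell|\,2^{\ell/2}\sqrt K\,T}\le16\,|\mathcal L|\,\Lambda\sqrt{\kappa KT}.
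$$

The four bounds sum to at most $25\Lambda\log_2(K)\sqrt{\kappa KT}$, as claimed. ∎

## B. Lower bound for order-preserving losses

Both lower bounds are assembled from one random construction, which we call a *block*. It uses a quota to confine the learner's observations to a table drawn in advance. Adversaries that react to the learner's sampling also appear in the lower bounds of Chase et al. (2025) and Bacchiocchi et al. (2026), the latter with a cap on plays. We analyze the table by the second-moment method for mixtures (Ingster & Suslina, 2003).

A block has positive integer parameters $k,d,N$, a gap $\epsilon\in(0,1/16]$, and the following data:

- an independent set $C$ of *candidates*, with $|C|\ge k$;
- a family $X$ of nonempty sets of experts disjoint from $C$, whose elements are called *gates*;
- a random function $f:X\to[-2,4]$ with $\mathbb P(f(x)\ge2)=1/d$ for every $x$;
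- a *special* candidate $i^*$, uniform on $C$ and independent of $f$.

Let $O$ be the set of pairs $(i,x)\in C\times X$ such that no member of $x$ observes $i$. The block devotes $N(1+kd)$ consecutive rounds to each $x\in X$, in a fixed order. During these rounds, the awake set consists of $x$ and of every candidate $i$ with $(i,x)\in O$ that has so far been selected fewer than $N$ times in the rounds devoted to $x$.

Losses are independent Bernoulli variables. Gates have mean $\frac12-\epsilon$, the special candidate has mean $\frac12-\epsilon f(x)$, and the other candidates have mean $\frac12$.

**Lemma 2.** *Let $\rho\in(0,1]$ and $k\ge4/\rho$, and let $f'$ be an independent copy of $f$. Suppose that*

$$
\mathbb E\exp\Big(4N\epsilon^2\sum_{y\in X}f(y)f'(y)\Big)\le1+\frac{\rho^2}{16}, \tag{3}
$$

*both unconditionally and, for every $x\in X$, conditionally on $\{f(x)\ge2,\ f'(x)\ge2\}$. Then the expected regret $R$ of any learner during the block satisfies*

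$$
R\ge\frac{\epsilon Nk}{2}\Big(\frac{|O|}{|C|}-\frac{\rho|X|}2\Big).
$$

**Proof.** An awake candidate is observed only when it is selected. We may therefore draw $N$ losses for each pair in $C\times X$ in advance and reveal them as needed.

Let $F\subseteq O$ be the set of pairs whose quota is eventually used up. It is a function of the table, the gates' losses and the learner's coins. The last two are independent of the table and of $(i^*,f)$. Let $\mathbb P_0$ be the law obtained by filling the table with fair coins, and set $\phi=\mathbb E_0|F|/|C|$.

Take the likelihood ratios, against a fair coin, of Bernoulli variables with means $\frac12-\epsilon u$ and $\frac12-\epsilon u'$. Under the fair coin, their product has expectation $1+4\epsilon^2uu'$. Consequently, the law of the table given $i^*=i$ has $\chi^2$-divergence

$$
\mathbb E\prod_{y\in X}\big(1+4\epsilon^2f(y)f'(y)\big)^N-1\le\frac{\rho^2}{16}
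$$

from the fair table. Its total variation distance from the fair table is thus at most $\rho/8$. The conditional form of (3) gives the same bound for the law given $i^*=i$ and $f(x)\ge2$.

We bound $R$ in two ways. First, suppose $f(x)\ge2$ and $(i^*,x)\in O\setminus F$. Then $i^*$ is awake throughout the rounds devoted to $x$. It is passed over at least $Nkd$ times, at a cost of at least $\epsilon$ each time. Hence

$$
R\ge\epsilon Nkd\sum_{(i,x)\in O}\frac{1-\mathbb P_0((i,x)\in F)-\rho/8}{|C|\,d}
\ge\epsilon Nk\Big(\frac{|O|}{|C|}-\phi-\frac{\rho|X|}8\Big). \tag{4}
$$

Second, each pair in $F$ that does not involve $i^*$ costs at least $\epsilon N$, because a gate is always awake. At most $|X|$ pairs involve $i^*$, and $0\le|F|\le|C||X|$. Hence

$$
R\ge\epsilon N\big(\mathbb E|F|-|X|\big)\ge\epsilon N|C|\Big(\phi-\frac{\rho|X|}8-\frac{|X|}{|C|}\Big).
$$

Since $R\ge0$ and $|C|\ge k\ge4/\rho$, this implies $R\ge\epsilon Nk(\phi-3\rho|X|/8)$. Averaging with (4) proves the lemma. ∎

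**Proof. [Theorem 2]** Unused rounds in the constructions below have singleton awake sets and contribute no regret.

The bound $c\sqrt{KT}$ is the usual pairing argument (cf. Kleinberg et al., 2008). Form $\lfloor K/2\rfloor$ disjoint pairs and make each the awake set for $n=\lfloor T/K\rfloor$ rounds. Give its members Bernoulli losses with means $\frac12\pm c/\sqrt n$, in an independent random order. Each pair costs $\Omega(\sqrt n)$ even with full information. The means do not depend on the awake set, so the environment is order-preserving.

This also proves the second bound when $\kappa<256/\theta^3$. Assume from now on that $\kappa\ge256/\theta^3$.

*Parameters.* Let $a\ge\kappa$ attain the maximum in (1). Set $\rho=\theta^2/4$ and $k=\lfloor\theta a/8\rfloor$, so that $k\ge\theta a/16\ge4/\rho$.

Take $m_a$ disjoint independent sets of size $a$. Each contains at most $h_\theta\le a/2$ hubs, so we can choose from each a *group* $C_g$ of $2k$ non-hubs. The groups contain at most $\theta K/4$ experts in total. Let $U$ be the set of all other experts. For each member of a group, at least $3\theta K/4$ experts in $U$ do not observe it. Define

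$$
b=\Big\lfloor\frac{|U|}k\Big\rfloor,\quad d=\lceil\sqrt b\,\rceil,\quad m=\min\{m_a,d\},\quad N=\Big\lfloor\frac{T}{2mk^2bd}\Big\rfloor,\quad \epsilon=\frac{\rho}{32\sqrt N}.
$$

We have $K/2\le kb\le K$ and $2mk^2bd=(2mk)(kb)d\le K^3\le T$. Hence $N\ge1$ and $N\ge T/(4mk^2bd)$.

*Construction.* Draw the following independently:

- a uniform injection $u:[k]\times[b]\to U$;
- for each $g\le m$, a uniform ordering $i_{g,1},\dots,i_{g,2k}$ of $C_g$;
- Bernoulli$(1/d)$ bits $z_{g,p,s}$ for $g\le m$, $p\le k$ and $s\le b$.

Run blocks $(g,p)\in[m]\times[k]$ in lexicographic order. Block $(g,p)$ has

$$
C=\{i_{g,p},\dots,i_{g,2k}\},\qquad i^*=i_{g,p},
$$

$$
X=\big\{\{u(p,s)\}:z_{g',p,s}=0\text{ for all }g'<g\big\},\qquad f(\{u(p,s)\})=2z_{g,p,s}.
$$

A gate *retires* in the block in which its bit first equals $1$. So each block removes its special candidate, as in the adversarial bandit construction of Kleinberg et al. (2008), and also removes the gates that this candidate beats. The total length is at most $mkb\cdot N(1+kd)\le T$.

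*Every realization is order-preserving.* An awake set that contains a candidate determines its block: the candidate determines $g$, and the gate determines $p$. So the blocks assign a single distribution $\mathcal D_A$ to each such set. Give every singleton mean $\frac12-\epsilon$. On all remaining sets, give every expert mean $\frac12$.

Rank first all experts that neither retire nor belong to $C_1,\dots,C_m$. Follow them by segments for $g=m,m-1,\dots,1$, in this order. Segment $g$ is

$$
i_{g,1},\ V_{g,1},\ i_{g,2},\ V_{g,2},\ \dots,\ i_{g,k},\ V_{g,k},\ i_{g,k+1},\ \dots,\ i_{g,2k},
$$

where $V_{g,p}$ lists the gates that retire in block $(g,p)$.

Consider an awake set of block $(g,p)$. If its gate retires in that block, the ranking lists the special candidate (if awake), then the gate, then the other candidates. Their means are $\frac12-2\epsilon$, $\frac12-\epsilon$ and $\frac12$. Otherwise the gate retires in a later group or never, so it precedes all of segment $g$. It has mean $\frac12-\epsilon$, and every awake candidate has mean $\frac12$. The means respect the ranking in both cases.

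*Regret.* Condition on $u$, on the special candidates and bits of earlier blocks, and on the history before block $(g,p)$. Then $C$ and $X$ are fixed, $i^*$ is uniform on $C$, and the current bits are fresh.

Put $\lambda=16N\epsilon^2=\rho^2/64$. The conditioning in Lemma 2 fixes one product of bits to $1$, and $|X|\le b\le d^2$. So each expectation in (3) is at most

$$
e^\lambda\Big(1+\frac{e^\lambda-1}{d^2}\Big)^b\le e^{3\lambda}\le1+4\lambda=1+\frac{\rho^2}{16}.
$$

Lemma 2 therefore applies.

Now remove the conditioning. The candidate set and the indices $s$ used in a block are independent of $u$, and each $u(p,s)$ is uniform on $U$. Thus

$$
\mathbb E\frac{|O|}{|C|}\ge\frac{3\theta}4\,\mathbb E|X|\ge\rho\,\mathbb E|X|,\qquad \mathbb E|X|=b\Big(1-\frac1d\Big)^{g-1}\ge\frac be,
$$

where the last step uses $g\le d$. Summing over the $mk$ blocks, the regret averaged over environments is at least

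$$
\frac{\rho}{4e}\,\epsilon N\,mk^2b\ \ge\ c\rho^2\sqrt{\frac{T\,mk^2b}{d}}.
$$

Finally, $d\le2\sqrt b$, $kb\ge K/2$ and $k\ge\theta a/16$ give

$$
\frac{mk^2b}d=\min\Big\{k^2b,\frac{m_ak^2b}d\Big\}\ge c\min\big\{kK,\ m_ak^{3/2}\sqrt K\big\}\ge c\,\theta^{3/2}\kappa K.
$$

Some realization therefore has regret at least $c\theta^5\sqrt{\kappa KT}$. ∎

Ties are inessential. Adding $\zeta$ times an expert's position in the ranking to each of its means makes all comparisons strict, and the regret of a fixed learner is continuous as $\zeta\downarrow0$.

## C. Lower bound for top-consistent losses

Here the sparse function $f$ of Appendix B is replaced by a centered rank-one matrix, which order preservation would forbid. The verification of (3) is the usual second-moment computation for spiked matrices (see Perry et al., 2018).

**Proof. [Theorem 3]** For the upper bound, select the proposal of EXP-RANK$([K],\alpha,1)$ on the menu $A_t$ and apply Lemma 1.

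For the lower bound, the first part of Theorem 2 lets us assume $\alpha\ge256/\theta^3$. Set $\rho=\theta^2/4$ and $k=\lfloor\theta\alpha/8\rfloor\ge4/\rho$. Choose an independent set $C$ of $k$ non-hubs, and let $U=[K]\setminus C$. Define

$$
b=\lfloor|U|/2\rfloor,\qquad d=9,\qquad N=\Big\lfloor\frac T{10kb^2}\Big\rfloor\ge1,\qquad \epsilon=\frac\rho{64\sqrt{Nb}}.
$$

Draw disjoint sets $U_1,U_2\subseteq U$ of size $b$ uniformly at random. Give each of their members $v$ an independent weight $w_v$, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Run one block with

$$
X=\{\{v,v'\}:v\in U_1,\ v'\in U_2\},\qquad f(\{v,v'\})=w_vw_{v'}.
$$

Its length is $b^2N(1+9k)\le T$. On awake sets that the block cannot produce, set all means to $\frac12$.

Rank the gates of weight $-1$ first, then $i^*$, then the gates of weight $2$, then everyone else. If $i^*$ is awake and both awake gates have weight $2$, the ranking picks $i^*$. Its mean $\frac12-4\epsilon$ is then the smallest. Otherwise the ranking picks a gate, which is optimal because $i^*$ is asleep or $f\le1$. So the environment is top-consistent.

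To check (3), write $\sum_yf(y)f'(y)=Y_1Y_2$, where $Y_j=\sum_{v\in U_j}w_vw'_v$. The summands are independent, centered and contained in $[-2,4]$. The conditioning in Lemma 2 fixes one summand of each sum to $4$. With or without it, let $\bar Y_j$ be the sum of the summands that are not fixed. Then

$$
Y_1Y_2\le\tfrac12(Y_1^2+Y_2^2)\le\bar Y_1^2+\bar Y_2^2+32.
$$

Put $\lambda=4N\epsilon^2=\rho^2/(1024b)$. Hoeffding's lemma gives $\mathbb Ee^{x\bar Y_j}\le e^{9bx^2/2}$ for all real $x$. Averaging over a centered Gaussian $x$ of variance $2\lambda$ yields $\mathbb Ee^{\lambda\bar Y_j^2}\le(1-18\lambda b)^{-1/2}$. Each expectation in (3) is therefore at most

$$
\frac{e^{32\lambda}}{1-18\lambda b}\le\frac1{1-50\lambda b}\le1+64\lambda b=1+\frac{\rho^2}{16}.
$$

For each candidate, at least $3\theta K/4$ members of $U$ do not observe it. Two distinct random members of $U$ both fail to observe it with probability at least $((3\theta K/4-1)/K)^2\ge\rho$. Hence $\mathbb E|O|/|C|\ge\rho b^2$. Lemma 2, applied given $U_1$ and $U_2$, shows that the average regret is at least

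$$
\frac\rho4\,\epsilon Nkb^2\ge c\rho^2\sqrt{Tkb}\ge c\,\theta^5\sqrt{\alpha KT}.\qquad∎
$$

## D. Examples

**Proof. [Corollary 1]** At most one clique has more than $K/2$ members, so $h_{1/2}\le1$. By Theorems 1–3, it remains to compare $\kappa$ with $\kappa'$. Write $t_a=\sum_{i\ge a}K_i$.

An independent set of size $a$ has at least $a/2$ members in cliques of index at least $\lceil a/2\rceil$. Hence $am_a\le2t_{\lceil a/2\rceil}$, and so $\kappa\le2\sqrt2\,\kappa'$.

Conversely, for each $j\le K_a$, collect the $j$-th member of every clique that has one. These are disjoint independent sets of size at least $a$, and together they contain at least $t_a$ experts. Cutting them into pieces of size $a$ discards at most half of those experts. Hence $am_a\ge t_a/2$, and so $\kappa\ge\kappa'/2$.

For one clique and $s$ isolated experts, $t_1=K$ and $t_a=s+2-a$ for $2\le a\le s+1$. This gives $\kappa'=\Theta(1+s^{3/2}/\sqrt K)$. ∎

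**Proof. [Proposition 1]** Taking $a=|S|$ in (1) gives $\kappa\ge|S|^{3/2}/\sqrt K\ge cK^{1/4}$.

For the regret bound, let EXP-RANK$(S,|S|,1)$ nominate an expert from $A_t\cap S$. Give a master EXP-RANK$([K],1,1)$ the menu formed by this nominee and $A_t\setminus S$, and select the master's proposal. That menu is a clique, so all of its losses are revealed and both procedures can be updated in every round.

As in the treatment of $r^2_t$ and $r^3_t$ in Appendix A, the regret is at most the sum of the two procedures' regrets. By Lemma 1, this sum is at most $2\Lambda|S|\sqrt T+2\Lambda\sqrt{KT}\le4\Lambda\sqrt{KT}$. ∎
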